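# Beyond Iterate Averaging: The Best Test Error under a Frozen Gaussian Process Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately any gradient method can locate the minimum of a quadratic true risk in the Gaussian process perturbation model of Granziol et al. With $P$ parameters, $n$ gradient evaluations and a Matérn kernel of smoothness $\nu\in(1,\infty]$, there is a transition at $n=P^{3/2+1/(2\nu-2)}$. (1) Below it, the $1/n$ error of iterate averaging under independent noise is optimal among all adaptive algorithms, including its constant. (2) Above it, the dependent perturbation is easier than independent noise, and the optimal error is $(P/n)^{3-2/\nu}$ up to logarithmic factors. (3) The improvement requires travelling at least about $\sqrt P$ correlation lengths, and it disappears if the perturbation has independent coordinates instead of being a gradient.

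## 1 Introduction

Iterate Averaging (IA) returns the mean of the points visited by an optimiser. On a quadratic with Hessian $H$ and independent gradient noise of variance $\sigma^2/B$, its asymptotic squared error per parameter after $n$ steps is

$$\frac{\sigma^2}{Bn}\langle\lambda^{-2}\rangle,\qquad \langle\lambda^{-2}\rangle=\frac1P\operatorname{Tr}H^{-2},\tag{1}$$

and this is asymptotically optimal [1].

To explain the effect of IA on generalisation, Granziol et al. [2] replace independent noise by the gradient of one scalar Gaussian process $\eta$. The process is *frozen*: returning to a point returns the same perturbation. Their Theorem 2, in the form derived in their supplement, bounds the variance of the average by (1) plus a term due to dependence. That term is small when the iterates are far apart and $P\gg\log n$.

This treats dependence as a cost and (1) as the target. But the optimality of (1) rests on independence, and a gradient field has a structure that independent noise lacks: it integrates to zero around every loop. We therefore ask: *is (1) still the best possible error in this model, and if not, what is?*

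## 2 Contributions

- We prove a lower bound for every adaptive, randomised gradient method, valid for all $n$ and $P$. It matches (1), with the constant, up to the transition.
- We construct a non-adaptive estimator which beats (1) by a polynomial factor beyond the transition and matches the lower bound up to logarithms.
- We find the dependence of the optimal error on the radius of the region explored. We also identify the term in the covariance that is responsible for the improvement.

**Related Work & Motivation:** Benning and Döring [3] give the high-dimensional limit of gradient span algorithms on Gaussian random functions for a fixed number of steps. Kong and Tao [4] show that a frozen perturbation can act like fresh noise at large learning rates. Jin et al. [5] study uniformly small adversarial perturbations. None of these identifies the best error for a given budget in the present model.

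Optimal design under correlated errors is classical on an interval [6, 7]. Adenstedt [8] showed that the mean of a stationary sequence can be estimated with variance of order $n^{-3}$ when its spectral density has a double zero at the origin. This is the one-dimensional ancestor of our fast rate.

The closest lower bound is Vybíral's Schur product inequality [9], developed further in [10]. Gradient components orthogonal to all query points behave as independent scalar fields, a reduction used in [3, 11]. Combined with [9], this gives (1) as a lower bound when $n=o(P)$, but it gives nothing once the queries span the space. Our Lemma 2 extends the rank argument behind that inequality to gradients and to general test functions, and we then apply it across scales. To our knowledge, the transition and the matching rates are new.

## 3 Frozen Perturbations: A Minimax Theory

### 3.1 The Model

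The training loss on $\mathbb R^P$ is

$$L(w)=\tfrac12(w-w^*)^TH(w-w^*)+\eta(w).$$

Here $H\succ0$ has condition number at most $\kappa$, and $\eta$ is a centred Gaussian process with

$$\operatorname{Cov}(\eta(x),\eta(x'))=\int t\,e^{-|x-x'|^2/2t}\,\mu(dt).\tag{2}$$

For $1<\nu<\infty$ we take $\mu(dt)=t^{\nu-2}e^{-t}dt/\Gamma(\nu-1)$, which gives the Matérn kernel of smoothness $\nu$. For $\nu=\infty$ we take the point mass at $1$, which gives the squared exponential kernel. With $v=x-x'$,

$$\operatorname{Cov}(\nabla\eta(x),\nabla\eta(x'))=\int e^{-|v|^2/2t}\Big(I-\frac{vv^T}{t}\Big)\mu(dt).\tag{3}$$

The two terms are the $k'$ and $k''$ terms of [2]. Our units make $\sigma^2/B=1$ and the correlation length of order one.

An algorithm knows $H$ and the kernel. It makes at most $n$ queries in the ball $|x|\le R$, where $R\le\infty$, and then outputs $\hat w$. It may be adaptive and randomised. A query at $x$ returns $\nabla L(x)+\varepsilon z$, with a fresh $z\sim\mathcal N(0,I)$. The parameter $\varepsilon\in(0,1]$ models finite precision and enters our rates only through its logarithm. We compare

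$$\mathcal E=\inf_{\text{algorithms}}\ \sup_{w^*\in\mathbb R^P}\frac1P\,\mathbb E|\hat w-w^*|^2\qquad\text{with}\qquad\mathcal E_{\rm IA}=\frac{\langle\lambda^{-2}\rangle}{n}.$$

**Notation:** Throughout, $n\ge3$ and

$$m=\frac nP,\qquad \rho=\min\{R,\ m^{1-1/\nu}\},\qquad \Lambda=\log\frac n{\varepsilon^2}.$$

Constants $C$ may change between lines. They depend only on $\nu$, $\kappa$ and, where it appears, $\theta$.

### 3.2 The Optimal Error

**Theorem 1.** *For every $\theta\in(0,1)$ and all $n,P,R,\varepsilon$,*

$$\mathcal E\ \ge\ (1-\theta)\,\mathcal E_{\rm IA}\left(1+\frac{C\Lambda(1+\rho)}{\sqrt P}\right)^{-2}.$$

**Theorem 2.** *If $P\ge8\log n$, $R\ge8\log n$ and $\varepsilon\le1/n$, then*

$$\mathcal E\ \le\ \mathcal E_{\rm IA}\,\min\left\{1+\frac Cn,\ \frac{CP\log^4n}{\rho^2}\right\}.$$

The proofs are in Appendix B. Under the hypotheses of Theorem 2, the two bounds agree up to powers of $\Lambda$:

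$$\mathcal E\ \approx\ \frac{\mathcal E_{\rm IA}}{1+\rho^2/P}.\tag{4}$$

Solving $\rho^2=P$ locates the transition.

**Corollary.** *Fix $\tau>0$, $\nu$ and $\kappa$. Let $P\to\infty$ with $n=\lceil P^\tau\rceil$, $R=\infty$, $\varepsilon\le1/n$ and $\log(1/\varepsilon)=P^{o(1)}$. Put $\tau_\nu=\frac32+\frac1{2(\nu-1)}$. Then*

$$\mathcal E=\begin{cases}(1+o(1))\,\langle\lambda^{-2}\rangle/n,&\tau<\tau_\nu,\\[2pt] \langle\lambda^{-2}\rangle\,(P/n)^{3-2/\nu}\,P^{o(1)},&\tau\ge\tau_\nu.\end{cases}$$

| Kernel | Transition | Error beyond it |
|---|---|---|
| Matérn $3/2$ | $n=P^{5/2}$ | $(P/n)^{5/3}$ |
| Matérn $5/2$ | $n=P^{11/6}$ | $(P/n)^{11/5}$ |
| Squared exponential | $n=P^{3/2}$ | $(P/n)^{3}$ |

The same statements hold for the excess true risk per parameter, with $\frac12\langle\lambda^{-1}\rangle$ in place of $\langle\lambda^{-2}\rangle$.

The training runs discussed in [2] have $n<P$, far below the transition. *In that regime no schedule, momentum, preconditioner or averaging weights can improve on (1) to leading order.* By Theorem 1, the same holds for runs of any polynomial length that stay within radius $P^{1/2-c}$, for fixed $c>0$.

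### 3.3 A Closer Look at the Fast Rate

The following heuristic explains the exponent. Integrating the gradient along a segment of length $\ell$ gives a signal of size $\ell$. The perturbation contributes only its two endpoint values, which have size one. Each coordinate has a budget of $m$ queries, and in high dimension about $m$ short branches at each end lead to nearly independent values of $\eta$. Averaging over them gives a slope estimate with variance $1/(m\ell^2)$.

The segment itself must be integrated numerically, with mesh $\ell/m$. This adds variance $(\ell/m)^{2\nu-2}/m$. The two errors balance at $\ell=m^{1-1/\nu}$, where both equal $m^{-(3-2/\nu)}$.

The rank-one term in (3) is essential to this.

**Proposition 3.** *Replace $\nabla\eta$ by a Gaussian vector field whose covariance is (3) without the term $vv^T/t$. Then $\mathcal E\ge\mathcal E_{\rm IA}$ for all $n,P,R,\varepsilon$.*

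## 4 Conclusion

In the Gaussian process model, the error formula for IA is optimal well beyond $n=P$, but not throughout the range $P\gg\log n$. Long runs over large regions can exploit the fact that the perturbation is a gradient, and (4) gives the size of the gain.

**Limitations:** The bounds in the fast regime differ by logarithmic factors. The lower bound needs $\varepsilon>0$, although the Corollary allows $\varepsilon$ to be smaller than every power of $n$. Our estimators use $H$, and we make no claim that the trajectory of gradient descent attains either rate. Algorithms observe only gradients, as in [2]; access to loss values would be a different problem. The fast rate needs the quadratic model to hold over long distances, and we report no experiments on networks.

## A The Dumbbell Algorithm

Subtracting $Hx$ from the answer at $x$ leaves

$$y(x)=h+\nabla\eta(x)+\varepsilon z,\qquad h=-Hw^*.$$

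It suffices to estimate $h$ and return $\hat w=-H^{-1}\hat h$. Set $p=\lfloor\nu\rfloor$ if $\nu<\infty$, and $p=\lceil\log n\rceil$ otherwise. Put

$$r=4\log n,\quad M=\Big\lfloor\frac m{2p+2}\Big\rfloor,\quad N=\Big\lfloor\frac m4\Big\rfloor,\quad \ell=\frac{\rho}{20(p+1)},\quad \Delta=\frac\ell M.$$

Choose vectors $b_1,\dots,b_N$ of length $r$ with mutual distances at least $r$. All random choices below are independent.

**Algorithm 1.** For each coordinate $j=1,\dots,P$:

1. Split $[0,\ell]$ into $M$ cells of length $\Delta$. In each cell, query $y_j(se_j)$ at the $p$ Chebyshev nodes, and let $\tilde y$ be the interpolating polynomial of degree less than $p$. Query once more at a uniform point $U$ of the cell, and form
$$\int_{\rm cell}\tilde y(s)\,ds+\Delta\big(y_j(Ue_j)-\tilde y(U)\big).$$
Let $X_j$ be the sum over cells.
2. With $U_i,U_i'$ uniform on $[0,1]$, compute
$$Y_j=\frac1N\sum_{i=1}^Nb_i\cdot\big(y(\ell e_j+U_ib_i)-y(U_i'b_i)\big).$$
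3. Set $\hat h_j=(X_j+Y_j)/\ell$.

Step 1 is the classical randomised quadrature with an interpolant as control variate [12]. Each coordinate uses $(p+1)M+2N\le m$ queries.

## B Derivations

Put $A=H^{-2}/\langle\lambda^{-2}\rangle$, so that

$$|\hat w-w^*|^2=\langle\lambda^{-2}\rangle\,(\hat h-h)^TA(\hat h-h).$$

We use only $A\succeq0$, $\operatorname{Tr}A=P$ and $\|A\|\le\kappa^2$. The choice $A=H^{-1}/\langle\lambda^{-1}\rangle$ therefore gives the results for the excess true risk.

### B.1 Proof of Theorem 1

**Proof Sketch:** We bound the information that any set of query points carries about a linear function $u\cdot x$. Near those points, we split the linear function into a small function and a locally constant one. The main scales of $\eta$ hide the first, and the finer scales hide the transitions of the second.

Fix nodes $x_1,\dots,x_n$, counted with multiplicity. For $a=(a_1,\dots,a_n)\in(\mathbb R^P)^n$ write

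$$\partial_af=\sum_ia_i\cdot\nabla f(x_i),\qquad |a|^2=\sum_i|a_i|^2.$$

Let $V_t(a)$ be the variance of $\partial_a\eta_t$, where $\eta_t$ has covariance $te^{-|x-x'|^2/2t}$, and put $W_t(a)=V_t(a)+\varepsilon^2|a|^2$. By (2),

$$W(a):=\operatorname{Var}\sum_ia_i\cdot y(x_i)=\int W_t(a)\,\mu(dt).$$

Let $\Sigma$ be the covariance of the stacked observations, and let $\mathbf 1$ be the stack of $n$ identity matrices. The information matrix $\mathcal J=\mathbf 1^T\Sigma^{-1}\mathbf 1$ satisfies

$$u^T\mathcal Ju=\sup_{a\ne0}\frac{(u\cdot\sum_ia_i)^2}{W(a)}.\tag{5}$$

We first remove adaptivity by the standard Gaussian argument [13].

**Lemma 1.** *$\mathcal E\ge\langle\lambda^{-2}\rangle\inf P^{-1}\operatorname{Tr}(A\mathcal J^{-1})$, where the infimum is over all choices of $n$ nodes in the ball.*

*Proof.* Give $h$ the prior $\mathcal N(0,s^2I)$ and condition on the algorithm's random seed. We may assume it makes exactly $n$ queries.

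Each node is a function of the earlier answers. Given $h$ and those answers, the next answer has the usual Gaussian conditional law at that node. Multiplying these densities shows that the likelihood is the $\mathcal N(\mathbf 1h,\Sigma)$ density, with $\Sigma$ evaluated at the realised nodes. The posterior is therefore Gaussian with covariance $(\mathcal J+s^{-2}I)^{-1}$.

Using a single node in (5) gives $\mathcal J\succeq I/2$. Hence the posterior covariance dominates $\mathcal J^{-1}/(1+2s^{-2})$. The worst-case risk is at least the Bayes risk, and we let $s\to\infty$. ∎

Define the smoothing $\mathcal G_tg(x)=\mathbb E\,g(x+\sqrt{t/2}\,Z)$ with $Z\sim\mathcal N(0,I)$, so that $\mathcal G_t\mathcal G_t=\mathcal G_{2t}$. Let $Z_{i,t}\sim\mathcal N(x_i,tI/2)$, and write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Lemma 2.** *For each $t>0$ there is a function $\omega_t\ge0$ on $\mathbb R^P$, depending only on $t$, $\varepsilon$ and the nodes, with the following property. For all $a$, all $q\ge1$ and all measurable $g$ of at most linear growth,*

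$$|\partial_a\mathcal G_tg|^2\le\frac2t\,W_t(a)\int g^2\omega_t,\tag{6}$$

$$\int g^2\omega_t\le n\,\varepsilon^{-2/q}\max_i\|g(Z_{i,t})\|_{2q}^2.\tag{7}$$

*Proof.* In $L^2(\mathbb R^P)$ let $\psi_x(z)=(\pi t)^{-P/4}e^{-|z-x|^2/2t}$. Then

$$\langle\psi_x,\psi_{x'}\rangle^2=e^{-|x-x'|^2/2t},\qquad\mathcal G_tg(x)=\langle\psi_x,g\psi_x\rangle.$$

Write $\psi_i=\psi_{x_i}$ and $\dot\psi_i=a_i\cdot\nabla_x\psi_x|_{x=x_i}$, so that $\|\dot\psi_i\|^2=|a_i|^2/2t$. Differentiating the two identities gives

$$\|T\|_{\rm HS}^2=\frac{V_t(a)}t,\qquad\partial_a\mathcal G_tg=2\sum_i\langle\dot\psi_i,g\psi_i\rangle,$$

where $T=\sum_i(\dot\psi_i\otimes\psi_i+\psi_i\otimes\dot\psi_i)$.

The operator $\sum_i\psi_i\otimes\psi_i$ has at most $n$ nonzero eigenvalues $s_l$, with orthonormal eigenfunctions $\phi_l$. Set

$$\omega_t=\sum_l\min\{1,s_l/\varepsilon^2\}\,\phi_l^2.$$

Then $\int\omega_t\le n$ and $\omega_t\le\varepsilon^{-2}\sum_i\psi_i^2$. Since $\psi_i^2$ is the density of $Z_{i,t}$, Hölder's inequality gives (7).

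Let $\Pi$ project onto the $\phi_l$ with $s_l\ge\varepsilon^2$, and let $Q=1-\Pi$. Split multiplication by $g$ as $g=G+QgQ$, where $G=g\Pi+\Pi gQ$ is symmetric and of finite rank. The two summands of $G$ are Hilbert–Schmidt orthogonal, so $\|G\|_{\rm HS}^2\le2\|g\Pi\|_{\rm HS}^2$. The contribution of $G$ to $\partial_a\mathcal G_tg$ is $\langle T,G\rangle_{\rm HS}$, and

$$|\langle T,G\rangle_{\rm HS}|\le\sqrt{2V_t(a)/t}\ \Big(\sum_{s_l\ge\varepsilon^2}\|g\phi_l\|^2\Big)^{1/2}.$$

The contribution of $QgQ$ is at most

$$2\sum_i\|\dot\psi_i\|\,\|gQ\psi_i\|\le\sqrt{2/t}\ \varepsilon|a|\,\Big(\sum_{s_l<\varepsilon^2}\frac{s_l}{\varepsilon^2}\|g\phi_l\|^2\Big)^{1/2}.$$

Adding these and applying Cauchy–Schwarz gives (6). ∎

For $\delta>0$, give a step from node $i$ to node $j$ the cost $(|x_i-x_j|-\delta)_+$. Let $d(i,j)$ be the least total cost of a path from $i$ to $j$ through the nodes. This is a pseudometric. The next lemma shows that cheap paths can travel far in only a few directions.

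**Lemma 3.** *For every $D>0$ there is a subspace $F$ of codimension at most $2n\delta/D$ whose orthogonal projection $\Pi_F$ satisfies*

$$|\Pi_F(x_i-x_j)|\le2d(i,j)+6D\qquad\text{for all }i,j.$$

*Proof.* Call a node *heavy* if the closed ball of radius $D$ about it contains at least $D/2\delta$ nodes, and *light* otherwise. Take a maximal family of heavy nodes with mutual distances greater than $2D$. Their balls are disjoint, so there are at most $2n\delta/D$ of them. Let $F$ be the orthogonal complement of their span. By maximality, every heavy node has $|\Pi_Fx_i|\le2D$.

Consider a simple path whose vertices, except perhaps the last, are light. Follow it until it first leaves the ball of radius $D$ about its starting vertex. This takes fewer than $D/2\delta$ steps. If the displacement is then $s>D$, the cost so far is at least $s-D/2\ge s/2$. Restart from the exit vertex and repeat. The final, incomplete piece has displacement at most $D$. So the displacement of the whole path is at most twice its cost plus $D$.

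Now take a simple path of least cost from $i$ to $j$. If it has no heavy vertex, we are done. Otherwise, apply the last bound to the part ending at its first heavy vertex. Apply it also, in reverse, to the part starting at its last heavy vertex. The projections of these two heavy vertices differ by at most $4D$. ∎

Let $[z]$ be the node nearest to $z$, with ties broken by index. If $[Z_{i,t}]=x_j\neq x_i$, then the component of $Z_{i,t}-x_i$ towards $x_j$ is at least $|x_i-x_j|/2$. Hence

$$\mathbb P([Z_{i,t}]=x_j)\le e^{-|x_i-x_j|^2/4t}.\tag{8}$$

Since $\sup_{s\ge0}s^{2q}e^{-s^2/4t}=(4tq/e)^q$, summing over $j$ gives

$$\big\|\,|[Z_{i,t}]-x_i|\,\big\|_{2q}\le2\sqrt{tq}\qquad\text{for }q\ge\log n.\tag{9}$$

This bound does not involve $P$.

**Lemma 4.** *Suppose that $|c_i-c_j|\le2K(|x_i-x_j|-\delta)_+$ for all $i,j$, and define $c(z)=c_i$ when $[z]=x_i$. Then*

$$|\partial_a(\mathcal G_{2t}c-\mathcal G_tc)|\le CK\sqrt{n\Lambda W_t(a)}\qquad\text{for all }t>0,\tag{10}$$

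$$|\partial_a\mathcal G_tc|\le5K\sqrt n\,\varepsilon|a|\qquad\text{for }t\le\delta^2/8\Lambda.\tag{11}$$

*Proof.* Take $q=\Lambda$, so that $\varepsilon^{-2/q}\le e$. By (9), $\|c(Z_{i,t})-c_i\|_{2q}\le4K\sqrt{t\Lambda}$. By Jensen's inequality,

$$\|\mathcal G_tc(Z_{i,t})-c_i\|_{2q}\le\|c(Z_{i,2t})-c_i\|_{2q}\le4K\sqrt{2t\Lambda}.$$

Now (10) follows from (6) and (7) with $g=\mathcal G_tc-c$.

For (11), use $\nabla\mathcal G_tc(x_i)=\frac2t\mathbb E[(Z_{i,t}-x_i)(c(Z_{i,t})-c_i)]$. Apply Cauchy–Schwarz along the direction of this vector, then (8) and $s^2e^{-s^2/8t}\le3t$:

$$|\nabla\mathcal G_tc(x_i)|^2\le\frac{8K^2}t\sum_{j:\,|x_j-x_i|>\delta}|x_j-x_i|^2e^{-|x_j-x_i|^2/4t}\le24K^2ne^{-\delta^2/8t}\le24K^2\varepsilon^2.$$

Cauchy–Schwarz over $i$ finishes the proof. ∎

*Proof of Theorem 1.* Fix nodes in the ball. Choose $0<t_-\le t_+<\infty$, depending only on $\nu$ and $\theta$, with $\mu([t_-,t_+])\ge1-\theta$. Let $\xi\sim\mathcal N(0,A)$.

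**Step 1: the locally constant part.** We construct a deterministic subspace $F$ of codimension at most $\theta P/\kappa^2$, and put $u=\Pi_F\xi$. We also construct $K$ and $c$ as in Lemma 4, depending on $\xi$, such that

$$\mathbb E_\xi K^2\le C\Lambda,\qquad\mathbb E_\xi(u\cdot x_i-c_i)^2\le C\Lambda^2\rho^2\quad\text{for all }i,\tag{12}$$

$$\int_{[t_-,t_+]}|\partial_a\mathcal G_tc|\,\mu(dt)\le CK\sqrt{n\Lambda}\,(1+\rho)\sqrt{W(a)}\quad\text{for all }a.\tag{13}$$

If $\rho=R$, take $F=\mathbb R^P$, $K=0$ and $c=0$. Then (12) holds because $\mathbb E_\xi(\xi\cdot x_i)^2\le\kappa^2R^2$, and (13) is trivial.

Suppose instead that $\rho=m^{1-1/\nu}$. Let $j_*$ be the least non-negative integer with $2^{j_*}\ge m^{2/\nu}$. In particular, $j_*=0$ if $\nu=\infty$ or $m\le1$. Take $F$ from Lemma 3 with

$$\delta^2=8\Lambda t_+2^{-j_*},\qquad D=\frac{2\kappa^2m\delta}\theta\le C\sqrt\Lambda\,\rho.$$

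Its codimension is at most $\theta P/\kappa^2$. With the convention $0/0=0$, define

$$K=\max_{i,j}\frac{|u\cdot(x_i-x_j)|}{|\Pi_F(x_i-x_j)|},\qquad c_i=\min_j\{u\cdot x_j+2Kd(i,j)\}.$$

The second formula is McShane's construction [14]. By the triangle inequality, $|c_i-c_j|\le2Kd(i,j)$, so Lemma 4 applies. By Lemma 3, $0\le u\cdot x_i-c_i\le6KD$. Also, $K$ is the largest modulus of at most $n^2$ centred Gaussians of variance at most $\kappa^2$, so $\mathbb E_\xi K^2\le C\log n$. This proves (12).

For $t\le t_+$, telescope $\mathcal G_tc$ down to the scale $t2^{-j_*}\le\delta^2/8\Lambda$. Lemma 4 gives

$$|\partial_a\mathcal G_tc|\le CK\sqrt{n\Lambda}\sum_{j=1}^{j_*}\sqrt{W_{t2^{-j}}(a)}+5K\sqrt{nW(a)}.$$

The sum is empty unless $\nu<\infty$ and $m>1$. In that case, if $t$ has law $\mu$, the density of $t2^{-j}$ is at most $2^{j(\nu-1)}$ times that of $\mu$. Therefore

$$\sum_{j=1}^{j_*}\int\sqrt{W_{t2^{-j}}(a)}\,\mu(dt)\le\sum_{j=1}^{j_*}2^{j(\nu-1)/2}\sqrt{W(a)}\le C\rho\sqrt{W(a)}.$$

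This proves (13).

**Step 2: the small part.** Let $g(z)=u\cdot z-c(z)$. By (12),

$$\bar g(z):=(\mathbb E_\xi g(z)^2)^{1/2}\le|A^{1/2}\Pi_F(z-[z])|+C\Lambda\rho.$$

The matrix $A^{1/2}\Pi_F$ has Hilbert–Schmidt norm at most $\sqrt P$ and operator norm at most $\kappa$. Take $q=\Lambda/\theta$ and split $z-[z]=(z-x_i)+(x_i-[z])$. Gaussian concentration for the first term and (9) for the second give

$$\|\bar g(Z_{i,t})\|_{2q}\le\sqrt{t/2}\,(\sqrt P+C\sqrt q)+C\Lambda\rho.$$

The function $\omega_t$ does not depend on $\xi$, and $\varepsilon^{-2/q}\le e^\theta$. Applying (7) to $\bar g$ yields, for $t\in[t_-,t_+]$,

$$\mathbb E_\xi\,\frac2t\int g^2\omega_t\le e^\theta n\big(\sqrt P+C\Lambda(1+\rho)\big)^2.\tag{14}$$

**Step 3: the information bound.** Smoothing preserves linear functions, so for every $t$,

$$u\cdot\sum_ia_i=\partial_a\mathcal G_tg+\partial_a\mathcal G_tc.$$

Integrate over $[t_-,t_+]$ against $\mu$. Use (6) and Cauchy–Schwarz for the first term, and (13) for the second. By (5),

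$$(1-\theta)\sqrt{u^T\mathcal Ju}\le\Big(\int_{[t_-,t_+]}\frac2t\Big(\int g^2\omega_t\Big)\mu(dt)\Big)^{1/2}+CK\sqrt{n\Lambda}\,(1+\rho).$$

Taking $L^2$ norms in $\xi$ and using (12) and (14),

$$\mathbb E_\xi\,u^T\mathcal Ju\le\frac{e^\theta n}{(1-\theta)^2}\big(\sqrt P+C\Lambda(1+\rho)\big)^2.$$

On the other hand, the codimension bound and Cauchy–Schwarz give

$$(1-\theta)P\le\operatorname{Tr}(A\Pi_F)=\mathbb E_\xi\,\xi\cdot u\le\big(\operatorname{Tr}(A\mathcal J^{-1})\ \mathbb E_\xi\,u^T\mathcal Ju\big)^{1/2}.$$

Hence, for every choice of nodes,

$$\frac1P\operatorname{Tr}(A\mathcal J^{-1})\ge\frac{(1-\theta)^4e^{-\theta}}n\left(1+\frac{C\Lambda(1+\rho)}{\sqrt P}\right)^{-2}.$$

Replace $\theta$ by $\theta/5$ and apply Lemma 1. ∎

### B.2 Proof of Theorem 2

**Separated points.** On the unit sphere, the points whose inner product with a given unit vector exceeds $1/2$ have measure at most $e^{-P/8}\le1/n$ [15]. The corresponding caps about a maximal family with pairwise inner products at most $1/2$ cover the sphere. So there are $n$ vectors $b_i$ of length $r=4\log n$ with mutual distances at least $r$.

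At distance $s\ge r$, both (2) and the operator norm of (3) are at most

$$\int(t+2)\,e^{-s^2/4t}\mu(dt)\le e^{-s/2}\int(t+2)\,e^{t/4}\mu(dt)\le\frac C{n^2}.\tag{15}$$

Here we used $(1+x)e^{-x/4}\le2$ and $s^2/4t+t/4\ge s/2$.

The estimator $\hat h=\frac1n\sum_{i\le n}y(b_i)$ is unbiased. By (15), its covariance has norm at most $(1+\varepsilon^2)/n+C/n^2$. This proves the first bound.

**Admissibility of Algorithm 1.** For the second bound we may assume $\rho^2\ge C_0P\log^4n$, with $C_0$ a large constant, since otherwise it follows from the first. Then $m\ge\rho$ is large enough that

$$M\ge\frac m{4p+4},\qquad N\ge\frac m8,\qquad\Delta\le\frac{\rho}{5m}\le\frac{m^{-1/\nu}}5.$$

All queries have norm at most $\ell+r\le R$.

**The conditional mean.** Given $\eta$, each cell rule and each branch term is an unbiased estimate of the corresponding line integral of $h+\nabla\eta$. These estimates are conditionally independent. The integrals telescope, so

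$$\mathbb E[X_j+Y_j\mid\eta]=\ell h_j+\frac1N\sum_{i=1}^N\big(\eta(\ell e_j+b_i)-\eta(b_i)\big).$$

Applying (15) at each end separately, the last term has second moment at most $C/N$.

**The branches.** Each branch term has expected conditional variance at most $r^2(1+\varepsilon^2)$. Hence

$$\mathbb E\operatorname{Var}(Y_j\mid\eta)\le4r^2/N.$$

**The segment.** Let $f(s)=\partial_j\eta(se_j)$, and let $\tilde f$ be its interpolant on a cell. With independent $\zeta\sim\mathcal N(0,1)$ and $t\sim\mu$, equation (3) reads

$$\mathbb E f(s)f(s')=\mathbb E\big[\zeta^2e^{\mathrm i\zeta(s-s')/\sqrt t}\big].$$

The Lebesgue constant of $p$ Chebyshev nodes satisfies $L_p\le1+\frac2\pi\log p\le C\sqrt p$. The interpolation error of $e^{\mathrm i\omega s}$ on a cell is at most $1+L_p$. By the Hermite–Genocchi formula, it is also at most $|\omega\Delta|^p/p!$. At every point of the cell, therefore,

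$$\mathbb E(f-\tilde f)^2\le\mathbb E\left[\zeta^2\min\Big\{(1+L_p)^2,\ \frac{(\zeta^2\Delta^2/t)^p}{p!^2}\Big\}\right].$$

If $\nu<\infty$, then $p>\nu-1>0$, and the right side is at most

$$C\int_0^\infty\min\{1,(\Delta^2/t)^p\}\,t^{\nu-2}dt\le C\Delta^{2\nu-2}\le C\rho^{-2}.$$

If $\nu=\infty$, use $\mathbb E\zeta^{2p+2}\le3^pp!$ and $\Delta\le1/5$. The right side is then at most $(3\Delta^2)^p\le e^{-2p}\le n^{-2}\le\rho^{-2}$.

The cell rule is exact on constants, so $h$ does not affect its variance. Its weights have absolute sum at most $\Delta(1+2L_p)$, and $\varepsilon\le1/n\le1/\rho$. Summing over the conditionally independent cells,

$$\mathbb E\operatorname{Var}(X_j\mid\eta)\le M\Delta^2\big(C\rho^{-2}+(1+2L_p)^2\varepsilon^2\big)\le\frac{Cp\,\ell^2}{M\rho^2}\le\frac Cm.$$

**The total error.** Adding the three contributions gives

$$\mathbb E(\hat h_j-h_j)^2\le\frac{C\log^2n}{m\ell^2}\le\frac{CP\log^4n}{n\rho^2}.$$

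Summing over $j$ and using $\|A\|\le\kappa^2$ proves the second bound. ∎

### B.3 Proof of Proposition 3

Vybíral [9, Corollary 2] shows that a real positive semidefinite $n\times n$ matrix $S$ with unit diagonal satisfies

$$\sum_{i,j}\alpha_i\alpha_jS_{ij}^2\ge\frac1n\Big(\sum_i\alpha_i\Big)^2\qquad\text{for all }\alpha\in\mathbb R^n.$$

Apply this with $S_{ij}=e^{-|x_i-x_j|^2/4t}$ to each of the $P$ coordinates of $a$, and integrate against $\mu$. For the modified field this gives $W(a)\ge|\sum_ia_i|^2/n$, so $\mathcal J\preceq nI$ by (5). The proof of Lemma 1 applies unchanged and yields $\mathcal E\ge\mathcal E_{\rm IA}$. ∎
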